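# The Score Norm Bias of Denoising Score Matching Needs About $\sqrt d$ Noise Levels to Measure Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When denoising score matching is used to optimize the condition of a diffusion model, it rewards a large conditional score norm. Integrated over a continuum of noise levels with the likelihood weighting, this reward is a mutual information. We ask how many discrete noise levels are needed for this to remain true, within $\varepsilon$ nats, for every data distribution and every condition. In dimension $d$, the answer is of order $\sqrt d\,\log^{3/2}(1/\varepsilon)$ levels per unit of log signal-to-noise ratio, for all $\exp(-d^{1/13})\le\varepsilon\le1/d$. For small constant $\varepsilon$, it is $\sqrt d$ up to a logarithmic factor. The lower bound holds for every choice of levels and nonnegative weights, even if the condition is a single bit. The same number of levels is needed when the data distribution is optimized.

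## 1 Introduction

A diffusion model learns from noisy copies of a data point $x\in\mathbb R^d$. We index them by the log signal-to-noise ratio $\lambda$:
$$y_\lambda=x+e^{-\lambda/2}z,\qquad z\sim\mathcal N(0,I_d).$$
A conditional model also receives a condition $c$, such as the output of an encoder. Throughout, $z$ is independent of $(x,c)$ and $\mathbb E\|x\|^2<\infty$.

At each noise level, the denoising and explicit score matching losses are related by [2]
$$\mathcal L_{DSM}(\theta,c)=\mathcal L_{ESM}(\theta,c)-\underbrace{\mathbb E\big[\tfrac12\|\nabla\log q_\lambda(y_\lambda|c)\|^2\big]}_{C_2}+\tfrac d2e^{\lambda}.$$
Xu [1] pointed out that $C_2$ stops being a constant once $c$ is optimized, so the loss favors conditions with a high score norm. To measure this reward, let $p$ be the law of $x$, let $q_\lambda$ be the density of $y_\lambda$, and set
$$J_p(\lambda)=\tfrac12e^{-\lambda}\,\mathbb E\|\nabla\log q_\lambda(y_\lambda)\|^2,\qquad B(\lambda)=\mathbb E_c\,J_{p(\cdot|c)}(\lambda)-J_p(\lambda).$$
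With an exact score model, $e^{-\lambda}\mathcal L_{DSM}=d/2-J_p(\lambda)-B(\lambda)$. Thus $B$ is the only term that depends on the encoder. Its integral is classical, and is the basis of diffusion estimators of mutual information [5, 6].

**Theorem 1** (de Bruijn's identity [3, 4]). *The differential entropy satisfies $\frac{d}{d\lambda}h(y_\lambda)=-J_p(\lambda)$. Hence $B(\lambda)=\frac{d}{d\lambda}I(c;y_\lambda)\ge0$, and*
$$\int_0^\Lambda B(\lambda)\,d\lambda=I(c;y_\Lambda)-I(c;y_0).$$

Rescaling $x$ moves any range of noise levels to $[0,\Lambda]$. In continuous time, then, the bias pays the condition exactly its information.

Many models are instead trained on $T$ fixed levels, and the payment is a sum $\sum_i w_iB(\lambda_i)$. The condition is optimized after the levels are chosen, so it can adapt to them. **How many levels make the sum equal the information for every condition?**

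Monotonicity of the minimum mean square error (MMSE), as in the comparison of discrete and continuous losses in [7], bounds the error of a Riemann sum by $O(d\Lambda^2/T)$ for $\Lambda\ge1$. This gives $T=O(d\Lambda^2/\varepsilon)$. The closest finer results concern regularity. The scalar MMSE is smooth at positive signal-to-noise ratio [9]. Dytso et al. [10] identified the scale $d^{-1/2}$ for the width of its phase transitions and bounded its first derivative. The posterior covariance, which governs that derivative, is bounded sharply in [11]. We know of no earlier determination of the required number of levels.

We show that this number is of order $\Lambda\sqrt d\log^{3/2}(1/\varepsilon)$. The upper bound comes from a bound on every derivative of the entropy, uniform over distributions. The lower bound comes from a random codebook mixed with a faint uniform background.

## 2 Optimizing the Condition Takes $\sqrt d\log^{3/2}(1/\varepsilon)$ Levels to Reward Information

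A *schedule* is a list of levels $\lambda_i\in\mathbb R$ with weights $w_i\ge0$. Let $\mu$ be a finite positive measure, which represents the intended weighting. We call the schedule *$\varepsilon$-accurate for $\mu$* if
$$\Big|\sum_i w_iB(\lambda_i)-\int B\,d\mu\Big|\le\varepsilon\tag{1}$$
for every joint law of $(x,c)$. The *likelihood weighting* is Lebesgue measure on $[0,\Lambda]$. We write $\|\mu\|$ for total variation, and $C$ for a universal constant that may change between occurrences.

**Theorem 2.** *(a) Let $\mu$ be supported on $[0,\Lambda]$ with $\Lambda\ge1$, and put $L=\log(e+d\|\mu\|/\varepsilon)$. There is an $\varepsilon$-accurate schedule for $\mu$ with*
$$T\le C\Lambda\,L^{3/2}\sqrt{d+L}.$$

*(b) Let $\mu$ have a smooth density $w$ on $\mathbb R$ with $\|w^{(k)}\|_{L^1}\le a^{k+1}k!$ for all $k\ge0$, and put $L=\log(e+d/\varepsilon)$. The equally spaced schedule $\lambda_i=i\delta$, $w_i=\delta w(i\delta)$, $i\in\mathbb Z$, is $\varepsilon$-accurate whenever $1/\delta\ge C_aL^{3/2}\sqrt{d+L}$, where $C_a$ depends only on $a$.*

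Part (b) covers the hyperbolic secant and EDM weightings tabulated in [8].

For the likelihood weighting, part (a) has a direct meaning for training. Take any family of encoders and an exact score model. An encoder that minimizes the discrete loss then maximizes $I(c;y_\Lambda)-I(c;y_0)$ over the family, up to $2\varepsilon$.

**Theorem 3.** *There are universal constants $a_0,\varepsilon_0,d_0>0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Suppose that a schedule with $T\ge1$ levels satisfies (1) for the likelihood weighting whenever $x$ is bounded and $c\in\{0,1\}$ is a function of $x$. Then*
$$T\ge a_0\,\Lambda\sqrt d\;\min\{\log(1/\varepsilon),\,d^{1/13}\}^{3/2}.$$

The two theorems together give the following.

**Corollary 1.** *Let $d$ be large, $1\le\Lambda\le d$, and $\exp(-d^{1/13})\le\varepsilon\le1/d$. The least number of levels in an $\varepsilon$-accurate schedule for the likelihood weighting is, up to universal constant factors,*
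$$\Lambda\sqrt d\,\log^{3/2}(1/\varepsilon).$$

For fixed $\Lambda$ and fixed $\varepsilon\le\varepsilon_0$, the bounds differ by a factor of order $\log^{3/2}d$. We do not close that gap.

Here is the intuition for the exponent $3/2$; the proofs are in Appendix A. Measure the noise level in units $t=\lambda\sqrt{d/2}$. A random codebook fails to be decoded with probability roughly $e^{-t^2/2}$ for large $t$ [12, 13]. The undecoded mass is spread almost uniformly in space. Now add a uniform background of mass $e^{-u}$, and let $c$ indicate the background.

The background becomes visible when $t\approx\sqrt{2u}$, within a window of width $u^{-1/2}$. A rarer background therefore gives a sharper transition. A schedule with $\Omega$ levels per unit of $t$ misreads this transition by $\exp(-O(u+\Omega/\sqrt u))$. The best choice is $u\approx\Omega^{2/3}$.

## 3 Optimizing the Data Distribution Takes Equally Many Levels

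When $p$ itself is optimized, the bias term of [1] is $J_p$. By Theorem 1, its integral over $[0,\Lambda]$ is $h(y_0)-h(y_\Lambda)$.

**Corollary 2.** *In the range of Corollary 1, the least number of levels for which some schedule satisfies*
$$\Big|\sum_iw_iJ_p(\lambda_i)-\big(h(y_0)-h(y_\Lambda)\big)\Big|\le\varepsilon\quad\text{for every }p$$
*is also of order $\Lambda\sqrt d\log^{3/2}(1/\varepsilon)$.*

## 4 Discussion: Works to Which This Threshold Applies

Our bounds concern worst-case data, and the constants are not optimized. They identify the scale of the problem and do not predict the error of a particular model.

**Image Compression.** CDC [15] trains its encoder on $8{,}193$ or $20{,}000$ discrete levels, with $\sqrt d\approx443$. Theorem 3 shows that no fixed number of levels keeps the reward equal to information as the resolution grows. Theorem 2 shows that growth proportional to the side length of the image is enough, up to logarithms. FlowMo [16] draws its noise level from a continuous distribution, so its population loss has no error of this kind.

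**Auto-regressive Generation.** MAR [17] applies the diffusion loss to one token at a time. The relevant $d$ is then the dimension of a token. The length of the context does not enter, because Theorem 2 places no restriction on $c$.

**Text-to-3D Generation.** For methods such as DreamFusion [18], Corollary 2 controls the score norm term of the diffusion loss. A frozen model also has a nonzero explicit score matching term, which our results do not cover.

**Information Estimation.** For the integrals used in [5, 6], Corollary 1 gives the optimal number of fixed noise levels under nonnegative weights. It does not account for score error or Monte Carlo error.

## Appendix A. Proof of Main Results

Let $\varphi_\lambda$ be the density of $\mathcal N(0,e^{-\lambda}I_d)$, and let $\Gamma=\|z\|^2/2$. The variable $\Gamma$ has the Gamma$(d/2)$ law, so
$$\mathbb E\,e^{s(\Gamma-d/2)}=e^{-sd/2}(1-s)^{-d/2}\le e^{ds^2/2},\qquad |s|\le\tfrac12.\tag{2}$$

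### A.1 The upper bound

**Lemma 1.** *For every $p$, the function $h(\lambda)=h(y_\lambda)$ is smooth. For every $n\ge1$,*
$$|h^{(n)}(\lambda)|\le\sqrt d\;n!\,D_n^n,\qquad D_n=12\sqrt{n(d+n)}.$$

*Proof.* We have $e^{-\lambda/2}\nabla\log q_\lambda(y_\lambda)=-\mathbb E[z|y_\lambda]$, so $0\le J_p\le d/2$. This settles $n=1$. Let $n\ge2$.

Define polynomials $P_k$ by
$$\frac{\varphi_{\lambda+\zeta}}{\varphi_\lambda}(e^{-\lambda/2}z)=\exp\Big(-(e^\zeta-1)(\Gamma-\tfrac d2)-\tfrac d2(e^\zeta-1-\zeta)\Big)=\sum_{k\ge0}P_k(\Gamma)\frac{\zeta^k}{k!}.$$
Put $r=3/D_n$, so that $2rn\le1/2$ and $dnr^2\le1/16$. Cauchy's estimate on $|\zeta|=r$ gives
$$|P_k(\Gamma)|\le k!\,r^{-k}\exp\big(2r|\Gamma-d/2|+dr^2/2\big).$$
By (2),
$$\|P_k(\Gamma)\|_{L^n}\le k!\,r^{-k}\,2^{1/n}e^{2dnr^2+dr^2/2}\le2\,k!\,r^{-k}.\tag{3}$$

Write $q=q_\lambda$ and $m_k(y)=\partial_\lambda^kq(y)/q(y)=\mathbb E[P_k(\Gamma)\,|\,y_\lambda=y]$. Faà di Bruno's formula gives
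$$\partial_\lambda^n(q\log q)=q\,m_n(1+\log q)+q\sum_{|\pi|\ge2}(-1)^{|\pi|}(|\pi|-2)!\prod_{S\in\pi}m_{|S|},\tag{4}$$
where $\pi$ ranges over set partitions of $\{1,\dots,n\}$.

Locally uniformly in $\lambda$, $|\log q(y)|$ is at most a multiple of $1+\|y\|^2$. Together with (3) and Hölder's inequality, this shows that (4) has locally bounded $L^1(dy)$ norm for every $n$. Fubini's theorem therefore allows repeated differentiation under the integral.

The first term of (4) integrates to $\mathbb E[P_n(\Gamma)(1+\log q(y_\lambda))]$, and $\mathbb EP_n(\Gamma)=0$. Apply Cauchy–Schwarz and the Gaussian Poincaré inequality in $z$, conditionally on $x$. The term is at most
$$\|P_n(\Gamma)\|_{L^2}\sqrt{2J_p}\le2\sqrt d\,n!\,r^{-n}$$
in absolute value.

For the second term, Hölder's inequality, Jensen's inequality and (3) give
$$\mathbb E\prod_{S\in\pi}|m_{|S|}(y_\lambda)|\le2^{|\pi|}r^{-n}\prod_{S\in\pi}|S|!.$$
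Moreover, $\sum_{|\pi|=j}\prod_S|S|!=\frac{n!}{j!}\binom{n-1}{j-1}$. The second term thus contributes at most
$$n!\,r^{-n}\sum_{j=2}^n\binom{n-1}{j-1}\frac{2^j}{j(j-1)}\le3^{n-1}n!\,r^{-n}.$$
Finally, $2\sqrt d+3^{n-1}\le3^n\sqrt d$. ∎

**Proof of Theorem 2.** It suffices to integrate every $J_p$ with error at most $\varepsilon/2$, since $B$ is an average of such functions minus another one.

(a) Let $n=2m+1$. Partition $[0,\Lambda]$ into $\lceil e\Lambda D_n/2\rceil$ intervals of length at most $2/(eD_n)$. On each interval, use the $m$-point Gauss rule for the restriction of $\mu$. If the restriction has at most $m$ support points, keep it unchanged. These rules have nonnegative weights and are exact up to degree $n-2$.

By Lemma 1, $J_p=-h'$ differs from its Taylor polynomial of degree $n-2$ at the midpoint by at most $\sqrt d\,nD_ne^{1-n}$. The total error is therefore at most
$$2\|\mu\|\sqrt d\,nD_ne^{1-n}\le C\|\mu\|\,d\,n^2e^{-n}.$$
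Some odd $n$ with $3\le n\le CL$ makes this at most $\varepsilon/2$. The number of levels is then at most $C\Lambda n^{3/2}\sqrt{d+n}$.

(b) We may assume $a\ge1$. Let $n\ge2$ and $D=D_{n+1}$. Leibniz's rule and Lemma 1 give
$$\|(wJ_p)^{(n)}\|_{L^1}\le\sqrt d\,(n+1)(n+1)!\,(aD)^{n+1}.$$
By Poisson summation, the error is at most $4(\delta/2\pi)^n$ times this quantity. If $\delta\le2/(naD)$, the error is at most $4\sqrt d\,(n+1)^2aD\,e^{-n}$. Take $n$ to be a sufficiently large multiple of $L$, depending on $a$. ∎

### A.2 The lower bound

**Proof of Theorem 3.** Put $\kappa=\sqrt{d/2}$, $t=\kappa\lambda$ and $\ell=\kappa\Lambda$. Define
$$\nu=\sum_{i=1}^T\kappa w_i\,\delta_{\kappa\lambda_i}-\mathrm{Leb}|_{[0,\ell]},\qquad\Omega=\frac{32\pi T}{\ell},\qquad u_0=u_*+(2\Omega)^{2/3},\qquad A=8\sqrt{u_0}.$$
Here $u_*$ is a large universal constant, and $d_0$ is chosen after $u_*$. We will prove that
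$$u_0\le d^{1/13}\quad\Longrightarrow\quad\varepsilon\ge e^{-7u_0}.\tag{5}$$

This implies $u_0\ge\min\{d^{1/13},\frac17\log(1/\varepsilon)\}$. For suitable $d_0$ and $\varepsilon_0$, the minimum exceeds $2u_*$. Then $(2\Omega)^{2/3}\ge u_0/2$, and the theorem follows. Assume from now on that $u_0\le d^{1/13}$.

**Step 1: The schedule has error at frequencies below $\Omega$.** Write $\hat\nu(\omega)=\int e^{i\omega t}\nu(dt)$. We claim that
$$\frac1{2\pi}\int_{-\Omega}^{\Omega}|\hat\nu|^2\,d\omega\ge\frac{\|\nu\|}{22}.\tag{6}$$
This is a Fejér kernel argument from discrepancy theory [14]. Let $\nu_+$ be the atomic part of $\nu$ and $M$ its mass, so that $\|\nu\|=M+\ell$.

Suppose $M\ge\ell/2$. Positivity of the Fejér kernel and of the weights gives
$$\frac1{2\pi}\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)|\hat\nu_+|^2\,d\omega\ge\frac{\Omega}{2\pi}\sum_i(\kappa w_i)^2\ge\frac{16M^2}{\ell}.$$
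By Plancherel's theorem and the triangle inequality, the left side of (6) is at least
$$(4M/\sqrt\ell-\sqrt\ell)^2\ge4M^2/\ell\ge\tfrac23\|\nu\|.$$

Suppose $M<\ell/2$. For $|\omega|\le2/\ell$, we have $|\hat\nu(\omega)|\ge\ell\sin1-M\ge\ell/3$. Since $2/\ell\le\Omega$, the left side of (6) is at least $2\ell/(9\pi)\ge\|\nu\|/22$. This proves (6).

For an admissible pair $(x,c)$, set $\beta(t)=-\frac{d}{dt}H(c|y_{t/\kappa})$. Then $\beta\ge0$ and $\int\beta\le\log2$, and the error in (1) is $|\int\beta\,d\nu|$. Rescaling $x$ translates $\beta$. Hence $E(s)=\int\beta(t-s)\nu(dt)$ satisfies $\|E\|_\infty\le\varepsilon$ and $\|E\|_1\le\|\nu\|$. By Plancherel's theorem,
$$\frac1{2\pi}\int|\hat\beta|^2|\hat\nu|^2\,d\omega=\|E\|_2^2\le\varepsilon\|\nu\|.\tag{7}$$
The same argument applies to any average of such functions $\beta$.

**Step 2: A codebook with a background.** Let $\rho=(2\pi e)^{-d/2}$. Draw $N$ independent uniform codewords in a cube of volume $N/\rho$. For $v\in\mathbb R$, let $c=1$ have odds $e^{-v}$. Given $c=0$, take $x$ uniform on the codewords. Given $c=1$, take $x$ uniform on the cube. For each codebook, $x$ is bounded and $c$ is almost surely a function of $x$.

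Define
$$\Psi(a,b)=a\log(1+b/a)+b\log(1+a/b).$$
This function is homogeneous of degree one. It is increasing and concave in $a$, with $\Psi(0,b)=0$. Since $\log(1+s)\le\sqrt s$,
$$|\Psi(a,b)-\Psi(a',b)|\le\Psi(|a-a'|,b)\le2\sqrt{|a-a'|\,b}.\tag{8}$$
Let $q^0,q^1$ be the two conditional densities of $y_\lambda$, and let $Y\sim q^1$. Then
$$H(c|y_\lambda)=\frac{\mathbb E_Y\,\Psi\big(q^0(Y)/q^1(Y),\,e^{-v}\big)}{1+e^{-v}}.$$

Let $N\to\infty$ with $d$ and $\lambda$ fixed. Then $(N/\rho)q^1(Y)\to1$ in probability. The codewords seen from $Y$ converge to a Poisson process $\Pi$ of intensity $\rho$. Thus $q^0(Y)/q^1(Y)$ converges in law to
$$S_t=\sum_{\xi\in\Pi}\varphi_{t/\kappa}(\xi)/\rho.$$
The ratio has mean one, so (8) gives uniform integrability. The codebook average of $H(c|y_{t/\kappa})$ therefore converges to
$$H_v(t)=\frac{\mathbb E\,\Psi(S_t,e^{-v})}{1+e^{-v}}.$$
In particular, $H_v$ is nonincreasing.

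**Step 3: Two estimates for $S_t$.** Put $R=\exp(d/2+\kappa t-\Gamma)$. Campbell's formula gives
$$\mathbb E\sum_{\xi\in\Pi}f\big(\varphi_{t/\kappa}(\xi)/\rho\big)=\mathbb E[f(R)/R]\qquad(f\ge0),$$
and in particular $\mathbb ES_t=1$. As in soft covering arguments [19], split $S_t=S'+S''$, where $S'$ collects the terms of size at most $b$. Then
$$\mathbb ES'=\mathbb P(R\le b),\quad\operatorname{Var}S'=\mathbb E[R;R\le b],\quad\mathbb P(S''>0)\le\mathbb E[1/R;R>b].\tag{9}$$

*Tails.* Take $b=1$, and write $m_\pm(t)=\mathbb E\min(1,R^{\mp1})$. By (9) and Cauchy–Schwarz,
$$\mathbb E\sqrt{S_t}\le2m_+^{1/2},\qquad\mathbb E|S_t-1|\le2\,\mathbb ES''+\sqrt{\operatorname{Var}S'}\le3m_-^{1/2}.$$
By (8), it follows that $H_v(t)\le2m_+^{1/2}$ and $H(c)-H_v(t)\le2m_-^{1/4}$. Hence $H_v(+\infty)=0$ and $H_v(-\infty)=H(c)$.

Using $\min(1,R^{\mp1})\le R^{\mp s}$ and (2) with $s=A/(2\kappa)\le1/2$, we get $m_\pm(\pm A)\le e^{-A^2/4}$. Therefore, uniformly in $v$,
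$$H_v(A)+H_v(-\infty)-H_v(-A)\le4e^{-A^2/16}=4e^{-4u_0}.\tag{10}$$

No mass escapes to $t=\pm\infty$ as $N\to\infty$, because $H_v$ ranges from $H(c)$ to $0$. The codebook averages of $\hat\beta$ thus converge pointwise to
$$F_v(\omega)=-\int e^{i\omega t}\,dH_v(t).$$
By Fatou's lemma, (7) holds with $F_v$ in place of $\hat\beta$.

*Concentration.* Let $Q$ be the standard normal tail function, and put $U=-\log Q$. We claim that
$$\mathbb P\big(|S_t/Q(t)-1|>d^{-1/6}\big)\le CA\,d^{-1/6}\qquad\text{for }|t|\le A.\tag{11}$$
Take $b=Q(t)$. The event $R\le b$ is the event $\Gamma\ge\Gamma_*$, where $\Gamma_*=d/2+\kappa t+U(t)$ and $0\le U(t)\le CA^2$.

Cramér's theorem and the Berry–Esseen theorem [20] give, uniformly for $|s|\le d^{1/7}$,
$$\mathbb P(\Gamma\ge d/2+\kappa s)=Q(s)\big(1+O((1+|s|^3)/\sqrt d)\big).$$
Since $A\le8d^{1/26}$, we obtain
$$\mathbb ES'=Q(t)\big(1+O(A^3/\sqrt d)\big)=Q(t)\big(1+o(d^{-1/6})\big).$$

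Let $f$ be the density of $\Gamma$. It is log-concave, and $|(\log f)'|\le CA/\sqrt d\le1/2$ on $[\Gamma_*,\Gamma_*+\sqrt d/A]$. Integrating over this interval shows that $f(\Gamma_*)\le CA\,Q(t)/\sqrt d$. Log-concavity also gives $f(\Gamma_*+s)\le f(\Gamma_*)e^{|s|/2}$ for all $s$. Hence
$$\eta:=\mathbb E\,e^{-|\Gamma-\Gamma_*|}\le4f(\Gamma_*)\le CA\,Q(t)/\sqrt d.$$
By (9), $\operatorname{Var}S'\le Q(t)\eta$ and $\mathbb P(S''>0)\le\eta/Q(t)$. Chebyshev's inequality now yields (11).

**Step 4: Some background responds at each frequency.** Let $\gamma$ be the standard normal density. Let $P=\frac12\delta_0+\frac12\mathcal N(u_0,1)$. We claim that
$$\int|F_v(\omega)|^2\,P(dv)\ge22\,e^{-7u_0}\qquad\text{for }|\omega|\le\Omega.\tag{12}$$

If $|\omega|\le1/A$, then (10) gives $\operatorname{Re}F_0(\omega)\ge\cos(1)\log2-8e^{-4u_0}\ge1/3$, which suffices. Now let $1/A<|\omega|\le\Omega$. We combine the functions $H_v$ into a wave packet at frequency $\omega$.

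*The packet.* Let $t(u)$ be the inverse of $U$. The standard Mills ratio bounds state that $t<U'(t)<t+1/t$ and $0<U''(t)<1$ for $t>0$. Since $2<U(2)<4$, they give $t^2/2\le U(t)\le t^2$ for $t\ge2$. Thus, for $u\ge4$,
$$t(u)\le\sqrt{2u},\qquad\frac1{2\sqrt u}\le t'(u)\le\frac1{\sqrt u},\qquad|t''(u)|\le u^{-3/2}.\tag{13}$$
Put $\tau=\omega t'(u_0)$, so that $|\tau|\le\Omega/\sqrt{u_0}\le u_0/2$. Define
$$\chi(u)=e^{-(u-u_0)^2-i\tau(u-u_0)},\qquad K(t)=\mathbb E\,\chi(-\log S_t).$$

Substitute $u=U(t)$ in $\int_{-A}^Ae^{i\omega t}\chi(U(t))\,dt$, and split the range into three parts.

- On $|u-u_0|\le2$, the phase $\omega t(u)-\tau(u-u_0)$ differs from its value at $u_0$ by at most $2\Omega(u_0-2)^{-3/2}\le1$. By (13), this part has modulus at least
$$\frac{\cos1}{2\sqrt{u_0+2}}\int_{-2}^2e^{-s^2}ds\ge\frac{0.47}{\sqrt{u_0+2}}.$$
- The rest of the range $u\ge u_0/2$ contributes at most $\sqrt{2/u_0}\int_{|s|>2}e^{-s^2}ds\le0.02/\sqrt{u_0}$.
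- The range $u<u_0/2$ contributes at most $2Ae^{-u_0^2/4}$.

On the real line, $|\chi|\le1$ and $|\chi'|\le u_0$. By (11), replacing $\chi(U(t))$ with $K(t)$ changes the integral by at most
$$CA\,u_0\,d^{-1/6}\le Cd^{-1/78}/\sqrt{u_0}.$$
For large $u_*$ and $d_0$, we conclude that
$$\Big|\int_{-A}^Ae^{i\omega t}K(t)\,dt\Big|\ge\frac1{3\sqrt{u_0}}.\tag{14}$$

*The packet is a combination of the $H_v$.* The function $\psi(u)=-e^u\chi'(u)$ is entire and has Gaussian decay in horizontal strips. Following the classical inversion of the Stieltjes transform, set
$$\alpha(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(v+iy)\,dy.$$
Then $\hat\alpha(\xi)=\hat\psi(\xi)\sinh(\pi\xi)/(\pi\xi)$. The second derivative of $\log(1+e^u)$ is the logistic density, whose Fourier transform is $\pi\xi/\sinh(\pi\xi)$. Two integrations by parts therefore give
$$\int\log(1+e^{u-v})\,\alpha''(v)\,dv=\psi(u).$$
It follows that
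$$\chi(-\log s)=\int\Psi(s,e^{-v})\,\alpha''(v)\,dv,\qquad s>0,$$
because both sides vanish as $s\to0$ and both have derivative $\psi(-\log s)$.

With $g(v)=(1+e^{-v})\alpha''(v)$, we obtain
$$K(t)=\int H_v(t)\,g(v)\,dv,\qquad\chi(0)=\int H_v(-\infty)\,g(v)\,dv.\tag{15}$$
To bound $g$, write $s=v-u_0$. For $|y|\le\pi$, direct differentiation gives
$$|\psi''(v+iy)|\le Ce^v(u_0+|s|)^3e^{-s^2+\pi|\tau|}.$$
Since $|\tau|\le u_0/2$ and $1+\pi/2<3$,
$$|g(v)|\le Ce^{3u_0}\gamma(v-u_0).\tag{16}$$

*Combining the estimates.* Integration by parts on $[-A,A]$ and (10) give, uniformly in $v$ and $\omega$,
$$F_v(\omega)=e^{-i\omega A}H_v(-\infty)+i\omega\int_{-A}^Ae^{i\omega t}H_v(t)\,dt+O(e^{-4u_0}).$$
Integrate this against $g$. Using (14)–(16), $|\chi(0)|=e^{-u_0^2}$ and $|\omega|>1/A$, we get
$$\Big|\int F_v(\omega)g(v)\,dv\Big|\ge\frac1{24u_0}-e^{-u_0^2}-Ce^{-u_0}\ge\frac1{25u_0}.$$
By (16) and Cauchy–Schwarz,
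$$\int|F_v(\omega)|^2\gamma(v-u_0)\,dv\ge\frac{e^{-6u_0}}{Cu_0^2}.$$
For large $u_*$, this proves (12).

**Step 5: Conclusion.** Average (7), with $F_v$ in place of $\hat\beta$, over $v\sim P$. By (12) and (6),
$$\varepsilon\|\nu\|\ge22\,e^{-7u_0}\cdot\frac1{2\pi}\int_{-\Omega}^\Omega|\hat\nu|^2\,d\omega\ge e^{-7u_0}\|\nu\|.$$
This is (5). ∎

### A.3 The corollaries

**Proof of Corollary 1.** In the stated range, $L=\log(e+d\Lambda/\varepsilon)$ is comparable to $\log(1/\varepsilon)$, and $\log(1/\varepsilon)\le d^{1/13}$. Theorems 2(a) and 3 then give matching bounds. ∎

**Proof of Corollary 2.** The proof of Theorem 2(a) gives the upper bound for each $J_p$. Conversely, a schedule that integrates every $J_p$ within $\varepsilon$ integrates every $B$ within $2\varepsilon$, so Theorem 3 applies. ∎
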